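# A sharp criterion for cube root weak convergence of convex estimators of a planar density level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations from a density on $\mathbb R^2$ that decreases linearly across the boundary of a convex level set $L$. We select the excess mass, minimum volume and maximum probability sets from the class of *all* closed convex sets, and determine exactly when they have cube root asymptotics. Suppose that the boundary of $L$ consists, up to a set of length zero, of edges whose lengths satisfy $\sum_i\ell_i^{2/3}<\infty$. Then the three symmetric differences with $L$, magnified by $n^{1/3}$, converge jointly. The limits are argmaxes of a drifted Wiener process indexed by concave functions. For every other convex body, $n^{1/3}$ times the area of each symmetric difference tends to infinity in probability. This extends the limit theorems of Berthet and Einmahl to a class for which their margin condition never holds. We also show, in their setting and in every dimension, that the limit of the two constrained estimators has strictly smaller expected excess risk whenever the constraint restricts the limiting class.

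**MSC:** Primary 62G05, 62G20; secondary 60F17, 60D05.

**Keywords:** convex set, cube root asymptotics, density level set, excess mass, local empirical process, minimum volume set.

## 1. Introduction

### 1.1. Three estimators of a convex level set

Let $X_1,\dots,X_n$ be a sample from a law $P$ on $\mathbb R^2$ that has a continuous density $f$ with respect to Lebesgue measure $\mu$. Let $P_n$ be the empirical measure. We study set-valued estimators of a level set of $f$ that use no information about its shape other than convexity.

**Background.** Level sets are used to describe clusters, modes and outliers. Estimation by excess mass goes back to Hartigan (1987), who used all planar convex sets, and to Müller and Sawitzki (1991). Nolan (1991) treated ellipsoids, and Kim and Pollard (1990) developed cube root asymptotics for finite-dimensional parameters. Polonik (1995, 1997) obtained rates for excess mass and minimum volume sets in general classes. For planar convex sets his excess mass bound is $n^{-2/7}$, which is the minimax rate (Tsybakov, 1997). See Brunel (2018) for a survey, including adaptation to polygons in related problems.

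The closest work is Berthet and Einmahl (2022), cited below as BE, with hypotheses and numbering as in the arXiv version. Building on Khmaladze (2007) and Einmahl and Khmaladze (2011), they proved weak convergence of the estimated sets themselves at rate $n^{-1/3}$.

**The level set.** Fix $\lambda>0$. We assume that $L=\{f\ge\lambda\}$ is a convex body with boundary $S=\{f=\lambda\}$, and we place the origin in its interior. Put $p_\lambda=P(L)$ and $v_\lambda=\mu(L)$. Note that $f$ is bounded.

**The estimators.** Let $\mathcal A$ be the class of all closed convex subsets of $\mathbb R^2$. The excess mass, minimum volume and maximum probability sets are

$$
\begin{aligned}
L_{1,n}&\in\arg\max\{P_n(A)-\lambda\mu(A):A\in\mathcal A\},\\
L_{2,n}&\in\arg\min\{\mu(A):A\in\mathcal A,\ P_n(A)\ge p_\lambda\},\\
L_{3,n}&\in\arg\max\{P_n(A):A\in\mathcal A,\ \mu(A)\le v_\lambda\}.
\end{aligned}
$$

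Each optimum is attained at the convex hull of a subsample. Our results hold for every choice of optimizer, with outer probability where necessary.

### 1.2. Overview of the results

**A necessary and sufficient condition.** Theorems 3.1 and 3.2 of BE require the excess risk of a set to dominate its squared Hausdorff distance to $L$. The class $\mathcal A$ is among their examples, but it violates this condition for every $L$; see Subsection 3.3. We dispense with the condition and characterize the level sets for which cube root weak convergence holds. They include all polygons and some bodies with infinitely many edges.

**Comparison of the limits.** BE leave open which of their two limit sets is the more accurate. We answer this for the limiting excess risk, under their hypotheses and in any dimension.

**Method.** We control the part of an estimator outside $L$ by cutting off caps. The missing part of $L$ cannot be filled in locally without losing convexity. We control it instead by dilation, which almost preserves the law of the noise and so forces the inner and outer errors to balance. This adapts the shift invariance behind the stationary argmax process of Groeneboom (1989). Similar invariances are used for disordered interfaces; see Dembin, Elboim, Hadas and Peled (2024). The limits are then identified by modifying a convex set along one edge at a time.

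**Organization.** Section 2 contains the assumptions and the limiting objects. The results are stated and discussed in Section 3 and proved in Section 4.

## 2. Setup, notation and assumptions

### 2.1. The geometry and condition E

**Edges.** The edges $E_1,E_2,\dots$ of $L$ are the relative interiors of the maximal nondegenerate segments in $S$. There may be none, finitely many or countably many. Let $\ell_i$ be the length of $E_i$ and $u_i$ its outer unit normal. Parametrize its line at unit speed by $\pi_i$, with $E_i=\pi_i((0,\ell_i))$. Our criterion is

$$
S\setminus\bigcup_iE_i\ \text{ has length zero},\qquad\text{and}\qquad\sum_i\ell_i^{2/3}<\infty. \tag{E}
$$

**The cylinder space.** Let $z$ have a unique nearest point $\Pi(z)$ in $S$, and let $s(z)$ be its signed distance to $S$, positive outside $L$. As in BE, define

$$\tau_\varepsilon(z)=(\Pi(z),s(z)/\varepsilon)\in S\times\mathbb R.$$

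Let $M$ be the product of arc length and Lebesgue measure on $S\times\mathbb R$. We omit the normal vector recorded in BE, since $\Pi(z)$ determines it off an $M$-null set. For $B\subset S\times\mathbb R$ put $\varphi_\varepsilon(B)=L\triangle\tau_\varepsilon^{-1}(B)$.

### 2.2. Conditions on the density

We assume that for some $0<c_0\le C_0$ and all $z$ near $S$,

$$c_0\operatorname{dist}(z,S)\le|f(z)-\lambda|\le C_0\operatorname{dist}(z,S). \tag{F1}$$

After changing the constants, this holds on $3L$.

On the edges we also require one-sided normal derivatives in the mean, as in (2.13)–(2.14) of BE. That is, there are functions $f'_{i,\pm}$ on $(0,\ell_i)$ such that, with

$$\psi_i(x,y)=yf'_{i,+}(x)1_{y>0}+yf'_{i,-}(x)1_{y\le0},$$

we have for every $i$ and every $a>0$

$$
\lim_{\varepsilon\downarrow0}\int_0^{\ell_i}\!\int_{-a}^a\Big|\frac{\lambda-f(\pi_i(x)+\varepsilon yu_i)}{\varepsilon}-\psi_i(x,y)\Big|\,dy\,dx=0. \tag{F2}
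$$

By (F1), $c_0\le f'_{i,\pm}\le C_0$ almost everywhere. Conditions (F1) and (F2) are in force for all planar results.

### 2.3. The limiting classes

Let $W_i$ be independent white noises on the strips $[0,\ell_i]\times\mathbb R$. Let $\mathcal G_i$ be the set of square integrable concave functions on $(0,\ell_i)$. For $g\in\mathcal G_i$ define

$$W_i^{(a)}(g)=W_i\{-a\le y\le g(x)\}-W_i\{-a\le y\le0\},\qquad W_i(g)=\lim_{a\to\infty}W_i^{(a)}(g).$$

The limit exists by Lemma 4.7. Put

$$D_i(g)=\int_0^{\ell_i}\!\int_0^{g(x)}\psi_i\,dy\,dx,\qquad J_i=\sqrt\lambda\,W_i-D_i,\qquad m_i=\sup_{\mathcal G_i}J_i,\qquad\rho_i=m_i-J_i.$$

Let $\mathcal G$ be the set of sequences $g=(g_i)$ with $g_i\in\mathcal G_i$ and $\|g\|_1=\sum_i\|g_i\|_1<\infty$. Define

$$\mathcal G^*=\Big\{g\in\mathcal G:\sum_i\int g_i=0\Big\},\qquad\rho(g)=\sum_i\rho_i(g_i)\in[0,\infty].$$

For a polygon, minimizing $\rho$ is the same as maximizing $\sum_iJ_i$. In general we must subtract the $m_i$, because their sum may diverge. Finally, $B(g)\subset S\times\mathbb R$ denotes the set of points $(\pi_i(x),y)$ with $0<x<\ell_i$ and $y$ between $0$ and $g_i(x)$.

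## 3. Main results

### 3.1. The criterion for cube root convergence

**Proposition 3.1.** *Assume (E). With probability one, $\rho$ has a unique minimizer $Z$ on $\mathcal G$ and a unique minimizer $Z^*$ on $\mathcal G^*$. Moreover $Z_i=\arg\max J_i$, $\mathbb E\|Z\|_1<\infty$ and $\rho(Z^*)<\infty$.*

Write $B_1=B(Z)$ and $B_2=B_3=B(Z^*)$.

**Theorem 3.1.** *Assume (E). The noises $W_i$ and, for each $n$, a sample of size $n$ from $P$ can be defined on one probability space so that, for $j=1,2,3$,*

$$M\big(\tau_{n^{-1/3}}(L_{j,n}\triangle L)\,\triangle\,B_j\big)\xrightarrow{\mathbb P}0,$$

$$n^{1/3}(\mu+P)\big(L_{j,n}\,\triangle\,\varphi_{n^{-1/3}}(B_j)\big)\xrightarrow{\mathbb P}0,$$

$$n^{1/3}\mu(L_{j,n}\triangle L)\xrightarrow{\mathbb P}M(B_j).$$

*For $j=1$ the last convergence also holds in mean.*

**Theorem 3.2.** *If (E) fails, then $n^{1/3}\mu(L_{j,n}\triangle L)\xrightarrow{\mathbb P}\infty$ for $j=1,2,3$.*

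Together the two theorems give the following characterization.

**Corollary 3.1.** *For each $j$, the sequence $n^{1/3}\mu(L_{j,n}\triangle L)$ is bounded in probability if and only if (E) holds. In that case $n^{1/3}\mu(L_{2,n}\triangle L_{3,n})\to0$ in probability.*

### 3.2. Comparison of the two limits

In BE the limits are the maximizers $Z(\mathcal B)$ and $Z(\mathcal B^*)$ of $\sqrt\lambda W-D$. Here $W$ is a set-indexed Wiener process with variance measure $M$, and $\mathcal B$ is the class of limits of magnified symmetric differences. The subclass $\mathcal B^*$ consists of the sets whose parts above and below the boundary have equal measure. The quadratic drift $D(B)$ is the limiting form of $n^{2/3}$ times the excess risk.

For a polygon our limits have the same form, with $\mathcal B=\{B(g):g\in\mathcal G\}$ and $D(B(g))=\sum_iD_i(g_i)$.

**Theorem 3.3.** *Consider either a polygon $L$ in the present setting, or any dimension and any class satisfying the hypotheses of Theorem 3.1 of BE. For $\mathcal C=\mathcal B$ and $\mathcal C=\mathcal B^*$,*

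$$\mathbb E\,D(Z(\mathcal C))=\tfrac13\,\mathbb E\max_{\mathcal C}(\sqrt\lambda W-D)<\infty.$$

*If $\mathcal B^*\ne\mathcal B$, then $\mathbb E\,D(Z(\mathcal B^*))<\mathbb E\,D(Z(\mathcal B))$.*

The identity is known for Brownian motion minus a parabola (Groeneboom, 2011), and we follow the scaling proof of Pimentel (2014). The inequality agrees with the univariate simulations reported in BE.

### 3.3. Discussion and examples

**Failure of the margin condition.** Obtain $A$ by cutting from $L$ a cap of depth $t$ at an exposed point. The Hausdorff distance from $A$ to $L$ is at least $t$. The cap has area $o(t)$ and lies within distance $t$ of $S$, so the excess risk of $A$ is $o(t^2)$. Hence (2.15) of BE fails for $\mathcal A$, whatever $L$ is.

**The exponent.** On an edge of length $\ell$, a magnified displacement $a$ has noise of order $\sqrt{a\ell}$ and drift of order $a^2\ell$. These balance at $a=\ell^{-1/3}$, which gives an area $\ell^{2/3}$. If $f'_{i,\pm}\equiv s_i$, this scaling is exact, and Theorem 3.1 yields

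$$n^{1/3}\,\mathbb E\,\mu(L_{1,n}\triangle L)\to\kappa_0\,\lambda^{1/3}\sum_i(\ell_i/s_i)^{2/3}.$$

Here $\kappa_0$ is the value of $\mathbb E\|Z_1\|_1$ for $\lambda=\ell_1=s_1=1$.

**Examples.** Every convex body occurs as a level set. Indeed, if $\|\cdot\|_L$ is its gauge, the density $e^{-\|z\|_L}/(2\mu(L))$ satisfies (F1) and (F2). Polygons satisfy (E), and ellipses do not. Now take points on the unit circle whose successive angular gaps are proportional to $i^{-\gamma}$, with $\gamma>1$. Their closed convex hull satisfies (E) exactly when $\gamma>3/2$.

**Scope.** Theorems 3.1 and 3.2 concern the plane. We make no claim about the class of all convex sets in higher dimensions.

## 4. Proofs

We write $\varepsilon=n^{-1/3}$ and take $n$ large. The positive constants $c,C$ depend only on $f$ and $\lambda$ and may change from line to line. We put $x^\pm=\max(\pm x,0)$.

### 4.1. Notation and empirical process bounds

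For $A\in\mathcal A$ define

$$R(A)=\int_{A\triangle L}|f-\lambda|\,d\mu,\qquad R_n=n^{2/3}R,\qquad V_n(A)=n^{1/3}\mu(A\triangle L),$$

$$w_n(A)=n^{2/3}(P_n-P)(1_A-1_L),\qquad G_n=w_n-R_n,\qquad\Gamma_n(A)=\max_{\mathcal A}G_n-G_n(A).$$

Then $G_n(A)=n^{2/3}(P_n-\lambda\mu)(1_A-1_L)$. In particular $\Gamma_n(L_{1,n})=0$ and $G_n\ge-\Gamma_n$.

If $L/2\subset A\subset2L$, let $r_A(\theta)$ be the radial function of $A$ and put $h_A=(r_A-r_L)/\varepsilon$. Then $V_n(A)\asymp\int|h_A|\,d\theta$. Radial projection of $S$ onto the unit circle is bi-Lipschitz, and radial and Euclidean distances to $S$ are comparable on $3L$. Let $\Theta_i$ be the arc of directions of $E_i$, and let $b_i$ be the distance from the origin to the line of $E_i$. Uniformly in $i$, we have $|\Theta_i|\asymp\ell_i$ and $b_i\asymp1$.

We use three known results.

**(T1)** For $\delta\le\mu(Q)$, the convex subsets of a planar convex body $Q$ can be covered by $\exp\{C(\mu(Q)/\delta)^{1/2}\}$ brackets of area $\delta$ (Bronshtein, 1976; Dudley, 2014, Section 8.4). By affine invariance the constant is absolute.

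**(T2)** Consider a class of functions $\chi$ with envelope $F\le1$ and $L_2(P)$ bracketing numbers $N(t)$. Put $I(\sigma)=\int_0^\sigma\sqrt{1+\log N(t)}\,dt$ and $U=\sup_\chi|(P_n-P)\chi|$. For $q\ge2$,

$$\|U\|_q\le C_q\{n^{-1/2}I(\|F\|_{P,2})+n^{-1+1/q}\|F\|_{P,q}\}.$$

If $P\chi^2\le\sigma^2$ for all $\chi$, then $\mathbb EU\le C\{n^{-1/2}I(\sigma)+I(\sigma)^2/(n\sigma^2)\}$. See van der Vaart (1998, Corollary 19.35 and Lemma 19.36) and van der Vaart and Wellner (1996, Theorem 2.14.5).

**(T3)** Let $Y$ be a function of the sample, and let $Y'_k$ be its value when $X_k$ is replaced by an independent copy. Suppose $|Y-Y'_k|\le b$, and put $V^+=\sum_k\mathbb E[((Y-Y'_k)^+)^2\mid X_1,\dots,X_n]$. For $q\ge2$,

$$\|Y-\mathbb EY\|_q\le C\big(\sqrt{q\|V^+\|_{q/2}}+qb\big)$$

(Boucheron, Bousquet, Lugosi and Massart, 2005, Theorems 2 and 4).

Let $U_n(Q)$ denote the supremum of $|P_n-P|$ over the convex subsets of $Q$.

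**Lemma 4.1.**

*(a) For a convex body $Q$, $\|U_n(Q)\|_2\le C\sqrt{\mu(Q)/n}$. If $\mu(Q)\ge1/n$, then $\|U_n(Q)\|_q\le C_q\sqrt{\mu(Q)/n}$ for all $q\ge2$.*

*(b) Let a law $P'$ have density at most $t$ on a set $H\subset2L$, and let $r\le t$. Taking the supremum over $A\in\mathcal A$ with $A\triangle L\subset H$ and $P'(A\triangle L)\le r$, we have*

$$\mathbb E\sup|(P'_n-P')(1_A-1_L)|\le C\{(tr)^{1/4}n^{-1/2}+(t/r)^{1/2}n^{-1}\}.$$

*(c) Let $K\ge1$ and let $L'\subset3L$ be convex. Let $Y$ be the supremum of $w_n(A)-w_n(L')-\Phi(A)$ over a deterministic class of convex sets $A\subset3L$ with $\mu(A\triangle L')\le K\varepsilon$, where $\Phi$ is deterministic and bounded. Then $\|Y-\mathbb EY\|_q\le C\sqrt{qK}$ for $q\ge2$ and $n\ge n_0(q)$.*

*Proof.* Combine (T1) and (T2). In (a) the entropy integral is at most $C\sqrt{\mu(Q)}$. In (b), after restricting the brackets to $H$, we have $I(\sqrt r)\le C(tr)^{1/4}$.

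For (c), evaluate $Y'_k$ at a near-maximizer for $Y$. This gives

$$V^+\le2n^{1/3}\sup_A(P_n+P)(A\triangle L')\le CK+Cn^{1/3}U_n(3L).$$

The last term tends to zero in every $L_q$ by (a). Now apply (T3) with $b=2\varepsilon$. ∎

### 4.2. Concentration and invariance lemmas

Put $\mathcal K_n=\{A\in\mathcal A:R(A)\le n^{-5/9}\}$. Let $\Omega_n$ be the event that $G_n(A)\le-n^{1/9}/2$ for all $A\in\mathcal A\setminus\mathcal K_n$.

**Lemma 4.2.** *There is an $r_0>0$ with the following property. If $R(A)\le r\le r_0$, then $L/2\subset A\subset2L$, $\mu(A\triangle L)\le Cr^{1/2}$, and $A\triangle L$ lies within distance $Cr^{1/3}$ of $S$. Moreover $\mathbb P(\Omega_n^c)=O(n^{-m})$ for every $m$.*

*Proof.* If $R(A)\to0$, then $\mu((A\triangle L)\cap3L)\to0$. By convexity, $A\to L$ in Hausdorff distance, which gives the inclusions. By (F1), $\mu(A\triangle L)\le Ct+r/(c_0t)$ for every $t$, and we take $t=\sqrt r$.

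Let $z\in A\triangle L$ be at distance $t$ from $S$. The disc of radius $t/2$ about $z$ meets $A\triangle L$ in a set of area at least $ct^2$. For $z\in A$ this follows from $\operatorname{conv}(\{z\}\cup L/2)\subset A$, and for $z\notin A$ from separation. Hence $r\ge ct^3$.

Convex sets form a Glivenko–Cantelli class for any law with a density (Ranga Rao, 1962). By the bounded differences inequality, $w_n\le R_n/2$ on $\{R>r_0\}$ except with exponentially small probability.

For $n^{-5/9}\le r\le r_0$, Lemma 4.1(b) gives, uniformly in $r$,

$$\mathbb E\sup_{R\le r}w_n\le Cn^{2/3}(r^{1/8}n^{-1/2}+r^{-1/4}n^{-1})=o(n^{2/3}r).$$

By Lemma 4.1(c) with $K=C(n^{2/3}r)^{1/2}$, this supremum exceeds $n^{2/3}r/4$ with probability at most $C_q(n^{2/3}r)^{-3q/4}$. Sum over $r=2^{-m}r_0$. It follows that $w_n\le R_n/2$ outside $\mathcal K_n$, except with probability $O(n^{-q/12})$. ∎

The next lemma reduces both constraints to a condition on the area. Put $\delta_n=n^{-1/2}\log n$.

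**Lemma 4.3.** *There are events $\Omega'_n\subset\Omega_n$ with $\mathbb P(\Omega'_n)\to1$, and numbers $\gamma_n\to0$, such that the following holds on $\Omega'_n$ for $j=2,3$. We have $L_{j,n}\in\mathcal K_n$, $|\mu(L_{j,n})-v_\lambda|\le\delta_n$, and*

$$G_n(A)\le G_n(L_{j,n})+\gamma_n\quad\text{for all }A\in\mathcal A\text{ with }\delta_n\le\mu(A)-v_\lambda\le5\delta_n. \tag{4.1}$$

*Proof.* A convex set lies in a rectangle of at most twice its area. By rounding, every convex subset of $2L$ of area at most $6\delta_n$ lies in one of $n^{C}$ fixed rectangles of area $C\delta_n$. Lemma 4.1(a) with large $q$ shows that, with probability tending to one, $|P_n-P|\le n^{-7/10}$ on all these sets.

Let $\Omega'_n$ be the intersection of this event with $\Omega_n$ and with the following three events, whose probabilities also tend to one:

- $U_n(2L)\le\lambda\delta_n/4$;
- the observations have distinct first coordinates;
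- the dilate $L^\circ$ of $L$ with area $v_\lambda+\delta_n$ satisfies $G_n(L^\circ)\ge-1$.

On $\Omega'_n$,

$$|P_n(A)-p_\lambda-\lambda(\mu(A)-v_\lambda)|\le\lambda\delta_n/2\quad\text{whenever }R(A)\le2n^{-5/9}. \tag{4.2}$$

Let $A\in\mathcal K_n$ have area as in (4.1). Put $A_t=A\cap\{z_1\le t\}$, and decrease $t$ until the area is $v_\lambda-\delta_n$. The removed set is convex, with area at most $6\delta_n$ and depth at most $C\sqrt{\delta_n}$. It therefore lies within $Cn^{-5/27}$ of $S$. Thus $R(A_t)\le2n^{-5/9}$ and

$$|G_n(A_t)-G_n(A)|\le n^{2/3}(n^{-7/10}+C\delta_nn^{-5/27})=o(1).$$

For $j=3$, choose $t$ with $\mu(A_t)=v_\lambda$. Then $G_n(L_{3,n})\ge G_n(A_t)$. For $j=2$, (4.2) allows us to choose $t$ with $p_\lambda\le P_n(A_t)\le p_\lambda+1/n$. Then $\mu(L_{2,n})\le\mu(A_t)$ and $G_n(L_{2,n})\ge G_n(A_t)-\varepsilon$. This proves (4.1) for $A\in\mathcal K_n$.

Taking $A=L^\circ$ gives $\mu(L_{j,n})\le v_\lambda+\delta_n$ and $G_n(L_{j,n})\ge-2$. Hence $L_{j,n}\in\mathcal K_n$, and (4.1) also holds for $A\notin\mathcal K_n$. Finally, $P_n(L_{j,n})\ge\min(p_\lambda,P_n(L))$, so (4.2) gives $\mu(L_{j,n})\ge v_\lambda-\delta_n$. ∎

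Let $p:\mathbb R^2\to[0,\infty)$ be convex and positively homogeneous, and let $(k_n)$ be a bounded sequence. Define

$$Tz=\frac{z}{1-k_n\varepsilon+\varepsilon p(z)}. \tag{4.3}$$

For $A\in\mathcal K_n$, the image $TA$ has gauge

$$\|\cdot\|_{TA}=(1-k_n\varepsilon)\|\cdot\|_A+\varepsilon p, \tag{4.4}$$

so it is convex. On $2L$, both the size and the Lipschitz constant of $T-\mathrm{id}$ are $O(\varepsilon)$.

**Lemma 4.4.** *For deterministic nonempty classes $\mathcal S_n\subset\mathcal K_n$ and deterministic bounded functions $\Phi_n$,*

$$\mathbb E\sup_{A\in\mathcal S_n}\{w_n(TA)-\Phi_n(A)\}=\mathbb E\sup_{A\in\mathcal S_n}\{w_n(A)-\Phi_n(A)\}+o(1).$$

*Proof.* Transport the observations in $T(2L)$ by $T^{-1}$, and send the others to a fixed point outside $2L$. For the transported sample, centered at its own law, the process $w_n$ becomes $w_n(TA)-w_n(TL)$. Note that $\mathbb Ew_n(TL)=0$.

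On $2L$ the transported law has density $\tilde f=(f\circ T)|\det\nabla T|$. By (F1), $|\tilde f-f|=O(|f-\lambda|+\varepsilon)$.

Couple the two samples by independent maximal couplings. The difference of their processes $w_n$ involves only the pairs that disagree. It is the difference of two centered empirical processes, each for a law with density at most $|\tilde f-f|$ on $2L$.

By Lemma 4.2, we can apply Lemma 4.1(b) to both processes on $\mathcal K_n$. We take $t$ of order $n^{-5/27}$ and $r$ of order $n^{-5/9}$, since $\varepsilon n^{-5/18}\le n^{-5/9}$. The expected supremum of the difference is then

$$O(n^{1/6-5/27}+n^{-1/3+5/27})=o(1).\qquad∎$$

### 4.3. The outer and inner errors

**Lemma 4.5.** *There are random variables $\xi_{n,i}\ge0$ with $\|\xi_{n,i}\|_2\le C\ell_i^{2/3}$ such that, for every $A\in\mathcal A$ with $L/2\subset A\subset2L$ and every set $I$ of edges,*

$$\sum_{i\in I}\int_{\Theta_i}h_A^+\le\sum_{i\in I}\xi_{n,i}+C\Big(\Gamma_n(A)\sum_{i\in I}\ell_i\Big)^{1/2}.$$

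*Proof.* The $i$th *cap* of $A$ is the part of $A$ strictly beyond the line of $E_i$. If it is nonempty, let $t$ be its height. Its *base* is the intersection of $A$ with that line, of length $w$ say. The segment from the origin to any point of the cap crosses the relative interior of the base. Consequently

$$\int_{\Theta_i}h_A^+\le Ct\min(w,\ell_i)/\varepsilon, \tag{4.5}$$

and the integral vanishes unless the base meets $E_i$.

The cap contains a triangle with base $w$ and height $t$, so $\int_{\rm cap}(\lambda-f)\ge c_0wt^2/6$. Call the cap *heavy* if $(P_n-P)(\mathrm{cap})\ge c_0wt^2/12$, and *light* otherwise. Let $\xi_{n,i}$ be the supremum of the right side of (4.5) over all heavy $i$th caps, of all such $A$, whose base meets $E_i$. Put $\xi_{n,i}=0$ if there are none.

*Heavy caps.* Write $\ell=\ell_i$ and let $m\in\mathbb Z$. A base that meets $E_i$ and has $2^{m-1}\ell<w\le2^m\ell$ lies in one of $C\max(1,2^{-m})$ fixed segments of length $2^{m+1}\ell$. Given the segment, all caps with height in $(t,2t]$ lie in a trapezoid of area at most $C2^m\ell t$. By Lemma 4.1(a), the probability that one of them is heavy is at most

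$$C\,\frac{2^m\ell t/n}{(2^m\ell t^2)^2}=\frac{C}{n2^m\ell t^3}.$$

For the right side of (4.5) to exceed $x$, the height must exceed $cx\varepsilon/(\ell\min(1,2^m))$. Summing over dyadic heights, segments and $m$ gives

$$\mathbb P(\xi_{n,i}>x)\le C\ell^2x^{-3}\sum_{m\in\mathbb Z}2^{-|m|}.$$

This proves the moment bound.

*Light caps.* Let $O_x$ be the set of directions $\theta$ with $h_A(\theta)>x$ that belong to some $\Theta_i$ whose cap is light. It is covered by the open arcs of directions of the bases of light caps of height at least $cx\varepsilon$. Such an arc has length at most $Cw$.

By the Vitali covering lemma, there are finitely many disjoint arcs of this kind with total length at least $c|O_x|$. Their caps are disjoint. Removing these caps leaves a closed convex set and increases $G_n$ by at least

$$cn^{2/3}\sum wt^2\ge cx^2|O_x|.$$

Hence $|O_x|\le C\Gamma_n(A)/x^2$. Integrating $C\min\{\sum_{i\in I}\ell_i,\Gamma_n(A)/x^2\}$ over $x>0$ completes the proof. ∎

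Assume (E) for the rest of this subsection. Choose weights $1\le\kappa_i\uparrow\infty$ with $\sum_i\kappa_i\ell_i^{2/3}<\infty$. Then $\Xi_n=\sum_i\kappa_i\xi_{n,i}$ is bounded in $L_2$.

For an integer $k\ge0$, let $T_k$ be dilation by $(1-k\varepsilon)^{-1}$. This is (4.3) with $p=0$. Define

$$\Delta_n^k(A)=R_n(A)-R_n(T_kA)=n^{2/3}\int_{T_kA\setminus A}(f-\lambda)\,d\mu,$$

$$Y_n^k=\sup_{A\in\mathcal K_n}\{\Delta_n^k(A)-\Gamma_n(A)\}.$$

Each ray from the origin meets $T_kA\setminus A$ in an interval of length comparable to $k\varepsilon$. On this interval, (F1) gives $f-\lambda\ge\varepsilon(ch_A^--Ch_A^+-Ck)$. The contribution of a set $\Theta$ of directions to $\Delta_n^k(A)$ is therefore at least

$$k\int_\Theta(ch_A^--Ch_A^+-Ck)\,d\theta. \tag{4.6}$$

**Lemma 4.6.** *For each $k$, we have $\limsup_n\mathbb EY_n^k\le0$, and $(Y_n^k)^-$ is bounded in $L_2$. In particular $Y_n^k$ is bounded in $L_1$. For all $A\in\mathcal K_n$,*

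$$V_n(A)\le C\{1+\Xi_n+|Y_n^1|+\Gamma_n(A)\}. \tag{4.7}$$

*Proof.* Lemma 4.4 with $\Phi_n(A)=R_n(T_kA)$ gives

$$\mathbb EY_n^k=\mathbb E\sup_{A\in\mathcal K_n}G_n(T_kA)-\mathbb E\max_{\mathcal A}G_n+o(1)\le o(1).$$

On $\Omega_n$, (4.6) and Lemma 4.5 give $Y_n^k\ge\Delta_n^k(L_{1,n})\ge-Ck(\Xi_n+k)$. Off $\Omega_n$, use $Y_n^k\ge-Ck^2-2n^{2/3}$ and Lemma 4.2. Finally, (4.7) follows from $\Delta_n^1(A)\le Y_n^1+\Gamma_n(A)$, (4.6) and Lemma 4.5. ∎

### 4.4. Processes on the cylinder space

By (T1) and Dudley's entropy bound, white noise indexed by the convex subsets of a rectangle $Q$ has a version that is uniformly continuous for the area of the symmetric difference. Its supremum has $L_2$ norm at most $C\sqrt{\mu(Q)}$. We use these versions throughout. We also use the elementary bound $\sup g\le C\|g\|_1/\ell$ for a concave function $g$ on $(0,\ell)$.

**Lemma 4.7.** *The balls $\{g\in\mathcal G_i:\|g\|_2\le r\}$ are compact in $L_1$. Almost surely, $W_i(g)$ exists and is $L_1$-continuous on each ball. Furthermore,*

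$$\Upsilon_i=\sup_{g\in\mathcal G_i}\{\sqrt\lambda\,|W_i(g)|-\tfrac{c_0}4\|g\|_2^2\}\quad\text{satisfies}\quad\mathbb E\Upsilon_i\le C\ell_i^{1/3}.$$

*Proof.* Compactness follows from local uniform compactness of concave functions and uniform integrability.

Take first $\ell_i=r=1$. The functions in the ball are uniformly bounded above, and $\{g<-2^m\}$ consists of two end intervals of length at most $4^{-m}$. Let $2^m\le a\le a'\le2^{m+1}$. Then $|W_i^{(a')}(g)-W_i^{(a)}(g)|$ is at most twice the sum of the suprema of $|W_i|$ over the convex subsets of two fixed rectangles of area $2^{-m}$. The $L_2$ norms of these bounds are summable, so $W_i^{(a)}$ converges uniformly on the ball.

Scaling now gives $\mathbb E\sup_{\|g\|_2\le r}W_i(g)^2\le Cr\ell_i^{1/2}$. For $\ell_i=1$, split $\mathcal G_i$ into dyadic shells and use $(x-y)^+\le x^2/y$. This yields $\mathbb E\Upsilon_i\le C+C\sum_{m\ge0}2^m/4^m$. The general case follows by the scaling $(x,y)\mapsto(\ell_ix,\ell_i^{-1/3}y)$. ∎

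In particular $J_i$ is $L_2$-continuous. Restrictions of Lipschitz concave functions on $\mathbb R$ are $L_2$-dense in $\mathcal G_i$, as one sees by replacing a function by tangent lines near the endpoints.

**Proof of Proposition 3.1.** Since $D_i(g)\ge c_0\|g\|_2^2/2$ and $m_i\ge0$,

$$\|g\|_2^2\le C(\Upsilon_i+\rho_i(g)),\qquad\|g\|_1\le C\sqrt{\ell_i\Upsilon_i}+C\sqrt{\ell_i\rho_i(g)}. \tag{4.8}$$

By Lemma 4.7 and Fatou's lemma, $\rho_i$ has $L_1$-compact sublevel sets. So $J_i$ has a maximizer $Z_i$, and $\mathbb E\|Z_i\|_1\le C\ell_i^{2/3}$. Also $\sum_i\sqrt{\ell_i\Upsilon_i}<\infty$ almost surely, and (4.8) gives

$$\sum_{i>N}\|g_i\|_1\le C\sum_{i>N}\sqrt{\ell_i\Upsilon_i}+C\Big(\rho(g)\sum_{i>N}\ell_i\Big)^{1/2}.$$

Thus $\rho$ also has $L_1$-compact sublevel sets. The class $\mathcal G^*$ is closed in $\mathcal G$. It contains an element with finite $\rho$, obtained from $Z$ by adding a constant to $Z_1$. This proves existence.

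For uniqueness we use differentiability of the maximum, as in Pimentel (2014). Let $\mathcal H$ be $\mathcal G$ or $\mathcal G^*$. Fix a rectangle $F$ in the $i$th strip, and let $\chi(g)$ be the area of the part of $F$ below the graph of $g_i$. Adding the drift $t1_F$ to $\sqrt\lambda W_i$ turns $-\rho$ into $t\chi-\rho$, up to a constant.

The function $t\mapsto\sup_{\mathcal H}(t\chi-\rho)$ is convex, hence differentiable at almost every $t$. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $0$. Every minimizer $g$ of $\rho$ on $\mathcal H$ provides the subgradient $\chi(g)$ at $0$, so all minimizers have the same value of $\chi$. Countably many rectangles determine $g$, which proves uniqueness. ∎

**Dilation in the limit.** The limiting counterpart of $\Delta_n^k$ on the $i$th edge is

$$\Lambda_i^k(g)=D_i(g)-D_i(g+kb_i),\qquad|\Lambda_i^k(g)|\le Ck(\|g\|_1+k\ell_i).$$

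Put $m_i^k=\sup(J_i+\Lambda_i^k)$. Shifting the white noise vertically shows that $m_i^k=\sqrt\lambda W_i(-kb_i)+m_i'$. The supremum is attained at $Z_i'-kb_i$, where $(m_i',Z_i')$ has the law of $(m_i,Z_i)$. Therefore $\mathbb E(m_i^k-m_i)=0$ and

$$\Lambda_i^k(Z_i)\le m_i^k-m_i\le\Lambda_i^k(Z_i'-kb_i).$$

It follows that $\mathbb E|m_i^k-m_i|\le Ck(\ell_i^{2/3}+k\ell_i)$. Under (E), therefore,

$$Y^k=\sum_i(m_i^k-m_i)\quad\text{converges absolutely, and}\quad\mathbb EY^k=0. \tag{4.9}$$

**The coupling.** At the $i$th edge we use the affine coordinates

$$\alpha_{n,i}(x,y)=\pi_i(x)+\varepsilon yu_i.$$

Consider the process $n^{2/3}(P_n-P)(\alpha_{n,i}F)$, indexed by the convex sets $F\subset[-1,\ell_i+1]\times[-a,a]$. By (T1) and the bracketing central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28), it converges weakly in the supremum norm. The limit is a uniformly continuous Gaussian process with covariance $\int_{F\cap F'}f(\pi_i(x))\,dx\,dy$. On the strip $[0,\ell_i]\times\mathbb R$ this is $\sqrt\lambda W_i$.

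The windows of different edges overlap in a set of area $O(\varepsilon^2)$. So the convergence is joint in $i$ and in integer $a$, and different edges have independent limits. By almost sure representation (van der Vaart and Wellner, 1996, Theorem 1.10.4), we may assume that all these convergences hold uniformly, almost surely. This is the probability space of Theorem 3.1. Its construction does not use (E).

### 4.5. Modifying a convex set along an edge

In the next three lemmas we fix an outcome outside a null set. Subsequences may depend on this outcome.

Let $A_n\in\mathcal A$ satisfy $V_n(A_n)\le K$. Then $A_n\to L$ in Hausdorff distance. The *profile* of $A_n$ at the $i$th edge is the concave function

$$g_{n,i}(x)=\sup\{y:\alpha_{n,i}(x,y)\in A_n\}.$$

**Lemma 4.8.** *Along a subsequence the following holds for each $i$. The profiles are bounded above uniformly in $n$, and converge locally uniformly on $(0,\ell_i)$ to a concave function $g_i$. For each $a$, the points of $A_n$ with $y\ge-a$ satisfy $-o(1)\le x\le\ell_i+o(1)$. Moreover $\sum_i\|g_i\|_1\le K$.*

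*Proof.* Fix a compact subsegment of $E_i$. The points at a small fixed depth below it eventually belong to $A_n$. So the integral of $|g_{n,i}|$ over the subsegment is at most $K$. The same bound holds for the sum over finitely many edges.

Concavity gives local uniform boundedness, and hence a convergent diagonal subsequence. It also gives an upper bound on the whole range of $x$, which is bounded. Any limit of points of $A_n$ with $y\ge-a$ then lies both in $L$ and on the line of $E_i$. It therefore lies in the closure of $E_i$. ∎

Fix an edge, drop its index, and identify sets with their coordinates. Let $q$ be a Lipschitz concave function on $\mathbb R$, and let $0<\eta<\ell/4$. Choose

$$a\ge1+\max\Big(\sup_{n,x}g_n(x),\ \sup_{[0,\ell]}|q|\Big),\qquad a'=a+1+2|g(\eta/2)|+2|g(\ell-\eta/2)|.$$

For $|t|\le1$ define the closed convex set

$$A_n(t)=\operatorname{conv}\big(A_n\cup\{(\eta,a),(\ell-\eta,a)\}\big)\cap\{y\le q(x)+t\}. \tag{4.10}$$

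Its area is continuous in $t$. We measure concentration of the outer error by

$$\beta=\lim_{\delta\downarrow0}\ \limsup_n\ \sup_{|\Theta|\le\delta}\int_\Theta h_{A_n}^+\ \le CK.$$

**Lemma 4.9.** *Let $t_n\to t$ and $\tilde A_n=A_n(t_n)$. Along a subsequence the following statements hold.*

*(a) The profile of $\tilde A_n$ converges to a concave function $\tilde g$ that lies between $g$ and $q+t$ and equals $q+t$ on $[\eta,\ell-\eta]$. The limits at the other edges are unchanged. Also $|h_{\tilde A_n}-h_{A_n}|\le Ca'$, and $\varepsilon^{-1}(\mu(\tilde A_n)-\mu(A_n))\to\int(\tilde g-g)$.*

*(b) We have $\liminf\{G_n(\tilde A_n)-G_n(A_n)\}\ge J(\tilde g,g)-Ca'\beta$, where*

$$J(\tilde g,g)=\sqrt\lambda\{W^{(a')}(\tilde g)-W^{(a')}(g)\}-\int_0^\ell\!\int_{g(x)}^{\tilde g(x)}\psi\,dy\,dx.$$

*If $g\in L_2$, then $J(\tilde g,g)=J(\tilde g)-J(g)$.*

*(c) For the plain cut $\tilde A_n=A_n\cap\{y\le q(x)\}$, the limit profile is $\tilde g=\min(g,q)$. The other assertions of (a) remain true, and (b) holds without the term $Ca'\beta$.*

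*(d) If $g\notin L_2$ and $q=t=0$, then $J(\tilde g,g)$ can be made arbitrarily large by the choice of $\eta$.*

*Proof.* Both new points lie above points of $A_n$, so taking the convex hull changes only the upper boundary. The new part of that boundary consists of a horizontal segment and two tangent segments.

The left tangent has slope at most $2(a-g_n(\eta/2))/\eta$, so its point of contact has bounded height. By Lemma 4.8, the abscissa of that point is at least $-o(1)$. Its height is therefore at least $2g(\eta/2)-a-o(1)$. The right tangent is similar. Between the two points of contact, $g_n$ is at least the smaller of their heights. The points removed by the intersection in (4.10) also have bounded height, so Lemma 4.8 confines them too. Hence

$$\tilde A_n\triangle A_n\subset[-o(1),\ell+o(1)]\times[-a',a']. \tag{4.11}$$

In the original plane, each ray from the origin meets this window in an interval of length at most $Ca'\varepsilon$. Part (a) follows.

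Inside the window both sets are convex. They converge in measure to the regions below $g$ and $\tilde g$. The coupling thus gives convergence of $w_n(\tilde A_n)-w_n(A_n)$ to the first term of $J(\tilde g,g)$. By (F2), the drift over $0<x<\ell$ gives the second term.

It remains to bound the loss of drift over $x\notin(0,\ell)$. Removed points of $L$ lie within $a'\varepsilon$ of $S$ and have total area $o(\varepsilon)$, so they cost $o(1)$. Added points outside $L$ have directions in a set $\Theta$ of length $o(1)$. In direction $\theta$ they lie within $\varepsilon h^+_{\tilde A_n}(\theta)$ of $S$. Their cost is at most

$$Ca'\int_\Theta h^+_{\tilde A_n}\le Ca'\beta+o(1).$$

This proves (b). A plain cut adds no points, which gives (c).

For (d), note that $\eta a'\to0$ as $\eta\downarrow0$, because $g$ is concave and integrable. Let $\Upsilon(\eta)$ be the variable of Lemma 4.7 for the interval $[\eta,\ell-\eta]$. Let $N(\eta)$ be the sum of the suprema of $|W|$ over the convex subsets of $[0,\eta]\times[-1/\eta,1/\eta]$ and of its mirror image at $\ell$. On the end intervals $\tilde g$ lies between $g$ and $0$, so no drift is lost there. For small $\eta$ we obtain

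$$J(\tilde g,g)\ge\frac{c_0}4\int_\eta^{\ell-\eta}g^2-\Upsilon(\eta)-2\sqrt\lambda\,N(\eta).$$

The variable $\Upsilon(\eta)+2\sqrt\lambda N(\eta)$ does not depend on $g$ and has bounded mean. By Fatou's lemma, its lower limit along $\eta=2^{-m}\ell$ is almost surely finite. The integral tends to infinity. ∎

Now assume (E). Call a subsequence of the integers *regular* if, along it, $\Omega'_n$ occurs and $\Xi_n+|Y_n^1|$ is bounded. By Lemmas 4.3 and 4.6,

$$\lim_{K\to\infty}\liminf_n\ \mathbb P\big(\Omega'_n\cap\{\Xi_n+|Y_n^1|\le K\}\big)=1. \tag{4.12}$$

Consequently, a sequence of random variables that almost surely tends to zero along every regular subsequence tends to zero in probability.

Along a regular subsequence, let $A_n\in\mathcal A$ have $\Gamma_n(A_n)$ bounded. Then $A_n\in\mathcal K_n$, and $V_n(A_n)$ is bounded by (4.7). Pass to a subsequence with limit profiles $g=(g_i)$.

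Exhaust $\bigcup_iE_i$ by an increasing sequence of finite unions of compact subsegments. Let $\Theta^{(m)}$ be the set of directions that miss the $m$th union. By (E), $|\Theta^{(m)}|\to0$. After passing to a further subsequence, we may define the *escaping inner mass*

$$\zeta=\lim_m\lim_n\int_{\Theta^{(m)}}h_{A_n}^-.$$

**Lemma 4.10.** *In this situation $\beta=0$, $g\in\mathcal G$, and for every integer $k\ge0$,*

$$\liminf_n\{Y_n^k+\Gamma_n(A_n)\}\ge Y^k+\rho(g)+ck\zeta. \tag{4.13}$$

*Proof.* Lemma 4.5 gives

$$\sum_{i>N}\int_{\Theta_i}h^+_{A_n}\le\frac{\Xi_n}{\kappa_N}+C\Big(\Gamma_n(A_n)\sum_{i>N}\ell_i\Big)^{1/2}.$$

On $\Theta_1,\dots,\Theta_N$, the functions $h^+_{A_n}$ are uniformly bounded by Lemma 4.8. Hence $\beta=0$. No modification can gain more than $\Gamma_n(A_n)$, so parts (b) and (d) of Lemma 4.9 show that each $g_i\in L_2$.

Apply (4.10) successively at the edges $i\le N$, with $t=0$ and arbitrary $q_i$. Call the result $\tilde A_n$, and let $\tilde g$ be its limit profiles. The radial changes are bounded, so $\beta$ and $\zeta$ are unchanged. Also $G_n(\tilde A_n)$ is bounded below, so $\tilde A_n\in\mathcal K_n$. By the definition of $Y_n^k$,

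$$Y_n^k+\Gamma_n(A_n)\ge G_n(\tilde A_n)-G_n(A_n)+\Delta_n^k(\tilde A_n).$$

In the coordinates of the $i$th edge, $T_k$ acts on bounded sets as $(x,y)\mapsto(x,y+kb_i)+O(\varepsilon)$. Use this and (F2) for the directions outside $\Theta^{(m)}$, and use (4.6) on $\Theta^{(m)}$. Letting $m\to\infty$ gives

$$\liminf_n\Delta_n^k(\tilde A_n)\ge\sum_i\Lambda_i^k(\tilde g_i)+ck\zeta.$$

The construction can be carried out within any subsequence. By Lemma 4.9(b), the left side of (4.13) is therefore at least

$$\sum_{i\le N}\{(J_i+\Lambda_i^k)(\tilde g_i)-J_i(g_i)\}+\sum_{i>N}\Lambda_i^k(g_i)+ck\zeta.$$

As $\eta\downarrow0$, we have $\tilde g_i\to q_i$ in $L_2$. Taking the supremum over the $q_i$ turns the first sum into $\sum_{i\le N}\{m_i^k-m_i+\rho_i(g_i)\}$. Now let $N\to\infty$. ∎

### 4.6. Proof of Theorem 3.1

**Step 1: convergence of $Y_n^k$.** Apply Lemma 4.10 to $A_n=L_{1,n}$. Along every regular subsequence, $\liminf Y_n^k\ge Y^k$. By (4.12), $(Y_n^k-Y^k)^-\to0$ in probability. By Lemma 4.6, this convergence also holds in mean. On the other hand, Lemma 4.6 and (4.9) give $\limsup\mathbb E(Y_n^k-Y^k)\le0$. Therefore

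$$\mathbb E|Y_n^k-Y^k|\to0. \tag{4.14}$$

Every deterministic subsequence thus contains one along which $Y_n^k\to Y^k$ almost surely for all $k$. It suffices to work with regular subsequences of such a subsequence.

**Step 2: no mass escapes.** Let $\Gamma_n(A_n)$ be bounded, and let $g$ be a subsequential limit of the profiles. Inequality (4.13) now reads $\liminf\Gamma_n(A_n)\ge\rho(g)+ck\zeta$ for all $k$. Hence

$$\zeta=0,\qquad\rho(g)\le\liminf_n\Gamma_n(A_n). \tag{4.15}$$

Since $\beta=\zeta=0$, the part of $A_n\triangle L$ with directions in $\Theta^{(m)}$ has area at most $\theta_m\varepsilon$ for large $n$, where $\theta_m\to0$. On the remaining part, $\tau_\varepsilon$ is given by the edge coordinates and the profiles converge uniformly.

Under (E), the measure $M$ is carried by the strips over the edges. So $M(\tau_\varepsilon F)\le\mu(F)/\varepsilon$ for every Borel set $F$, and $\mu(\tau_\varepsilon^{-1}B)\le\varepsilon M(B)$ for subsets $B$ of the strips. Letting first $n$ and then $m$ tend to infinity gives

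$$
\begin{gathered}
M\big(\tau_\varepsilon(A_n\triangle L)\triangle B(g)\big)\to0,\qquad\varepsilon^{-1}\mu\big(A_n\triangle\varphi_\varepsilon(B(g))\big)\to0,\\
V_n(A_n)\to\|g\|_1,\qquad\varepsilon^{-1}(\mu(A_n)-v_\lambda)\to\sum_i\int g_i.
\end{gathered}\tag{4.16}
$$

For $A_n=L_{1,n}$, (4.15) gives $\rho(g)=0$, so $g=Z$.

**Step 3: the constrained estimators.** Fix $\delta\in(0,1)$. Choose $N\ge1$ with

$$\sum_{i>N}(\|Z_i\|_1+\|Z_i^*\|_1)<\delta\ell_1/4.$$

Starting from $L_{1,n}$, apply (4.10) at the edges $2,\dots,N$ with $t=0$. Then apply it at edge $1$ with $|t|\le\delta$. Let $Z^{*,t}$ denote $Z^*$ with $t$ added to its first component. Take each $q_i$ close enough to $Z_i^*$ in $L_2$, and then take $\eta$ small enough. For all $|t|\le\delta$, the limit profiles then satisfy

$$\sum_{i\le N}\|\tilde g_i-Z_i^{*,t}\|_1<\delta\ell_1/4,\qquad\sum_{i\le N}\rho_i(\tilde g_i)\le\rho(Z^{*,t})+\delta.$$

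By (4.16) and Lemma 4.9(a), all limit points of $\varepsilon^{-1}(\mu(\tilde A_n)-v_\lambda)$ lie within $\delta\ell_1/2$ of $t\ell_1$. Since $\delta_n=o(\varepsilon)$, the intermediate value theorem gives $t_n\in[-\delta,\delta]$ for which the area is exactly $v_\lambda+\delta_n$. For $j=2,3$, (4.1) and Lemma 4.9(b) now yield

$$\limsup_n\Gamma_n(L_{j,n})\le\sup_{|t|\le\delta}\rho(Z^{*,t})+\delta.$$

Letting $\delta\downarrow0$ gives $\limsup\Gamma_n(L_{j,n})\le\rho(Z^*)<\infty$.

Step 2 therefore applies to $L_{j,n}$, and every limit $g$ satisfies $\rho(g)\le\rho(Z^*)$. By Lemma 4.3 and (4.16), $g\in\mathcal G^*$. Hence $g=Z^*$.

The three convergences in probability follow from (4.12), (4.16) and the boundedness of $f$. Finally, (4.7) and $\mu(L_{1,n})\le1/\lambda$ give

$$V_n(L_{1,n})\le C(1+\Xi_n+|Y_n^1|)+Cn^{1/3}1_{\Omega_n^c}.$$

The right side is uniformly integrable by (4.14) and Lemma 4.2. This proves convergence in mean. ∎

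### 4.7. Proof of Theorem 3.2

Fix $K\ge1$. We show that $\mathbb P(V_n(L_{j,n})\le K)\to0$.

**Case 1: $\sum_i\ell_i^{2/3}=\infty$.** We work on the coupling space. Put $a_i=\ell_i^{-1/3}$. Let $H_i$ be the event that

$$\sqrt\lambda\,W_i(F)\le-(C_0+1)\ell_i^{1/3}$$

for every convex $F\subset[0,\ell_i]\times[-a_i,a_i]$ that differs from $[0,\ell_i]\times[-a_i,0]$ by a set of area at most $\delta\ell_i^{2/3}$. The $H_i$ are independent, and by scaling they have the same probability. By continuity of $W_i$, this probability is positive for a small fixed $\delta\le1$. So $\sum_i\ell_i^{2/3}1_{H_i}=\infty$ almost surely.

Suppose that, at some outcome outside a null set, $\Omega'_n$ occurs and $V_n(L_{j,n})\le K$ along a subsequence. Take limit profiles $g_i$ from Lemma 4.8. The edges with $\|g_i\|_1>\delta\ell_i^{2/3}$ contribute at most $K/\delta$ to $\sum_i\ell_i^{2/3}$. Hence there are finite sets $I$, consisting of arbitrarily large indices, such that

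$$1\le\sum_{i\in I}\ell_i^{2/3}\le2,\qquad H_i\text{ occurs and }\|g_i\|_1\le\delta\ell_i^{2/3}\text{ for all }i\in I.$$

For $i\in I$, make the plain cut with $q=-a_i$. If $\delta$ is small enough, then $g_i\le a_i$. So the removed limit set $\{-a_i<y\le g_i(x)\}$ is one of the sets $F$ in the definition of $H_i$. The loss of drift is at most $C_0\ell_ia_i^2/2=C_0\ell_i^{1/3}/2$. By Lemma 4.9(c), the cuts increase $G_n$ in the limit by at least

$$\sum_{i\in I}\ell_i^{1/3}\ge\big(\max_{i\in I}\ell_i\big)^{-1/3}.$$

For $j=1$ this is already a contradiction.

For $j=2,3$, the cut set has area $v_\lambda-\varepsilon(v+o(1))$ for some $v\in[0,4]$. We restore the area by applying (4.10) at edge $1$, with the constant function $q=(v+\int g_1)/\ell_1$. Note that $|q|\le(4+K)/\ell_1$. Choose $\eta$ so small that the integral of $|g_1|+(4+K)/\ell_1+1$ over the two end intervals is less than $\ell_1/2$. Then some $t_n\in[-1,1]$ gives area exactly $v_\lambda+\delta_n$.

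The parameters $\eta,a,a'$ can be chosen independently of $I$, and $\beta\le CK$. By Lemma 4.9(b) and (4.11), the cost of this step is bounded independently of $I$. The gain from the cuts is arbitrarily large, which contradicts (4.1).

Thus $\Omega'_n\cap\{V_n(L_{j,n})\le K\}$ almost surely occurs only finitely often, as required.

**Case 2: $S\setminus\bigcup_iE_i$ has positive length.** Let $\mathcal S_n=\{A\in\mathcal K_n:V_n(A)\le K\}$. For $j=2,3$, impose in addition $|\mu(A)-v_\lambda|\le\delta_n$. Put $s_n=\sup_{\mathcal S_n}G_n$. We use maps of the form (4.3) to construct a set whose criterion exceeds $s_n+1$.

*The maps.* Divide $S$ into $N'$ arcs of equal length, with $N'$ large. At least a fixed fraction of these arcs are not segments. Number those arcs $1,\dots,N$, so that $N\asymp N'$. Write the line through the endpoints of the $m$th arc as $\{l_m=1\}$, with $l_m$ linear, and put

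$$\phi_m=\frac{(l_m-\|\cdot\|_L)^+}{\max_S(l_m-1)}.$$

On $S$ we have $0\le\phi_m\le1$, and $\phi_m$ vanishes off its arc. By convexity, $\phi_m\ge1/2$ on a subarc of length at least $c/N$.

For small $t>0$, the function $\|\cdot\|_L+t\phi_m$ is a convex combination of $\|\cdot\|_L$ and $\max(\|\cdot\|_L,l_m)$, so it is convex. Given $a\ge1$, we can therefore choose $\kappa$ so large that

$$p_\sigma=\kappa\|\cdot\|_L+a\sum_m\sigma_m\phi_m$$

is convex for every $\sigma\in\{0,1\}^N$.

Let $T_\sigma$ be the map (4.3) with $p=p_\sigma$. By (4.4) and the intermediate value theorem, we can choose $k_n=k_{n,\sigma}\in[\kappa,\kappa+a+1]$ so that $\mu(T_\sigma L)=v_\lambda+3\delta_n$. In what follows $a$ and $N$ are fixed while $n\to\infty$. The constants $c,C$ do not depend on $a$, $N$ or $K$.

By Lemma 4.2, $\|\cdot\|_A\to1$ on $S$, uniformly over $A\in\mathcal K_n$. So (4.4) gives $|h_{T_\sigma A}-h_A|\le Ca$ for large $n$. For $A\in\mathcal S_n$, it follows that

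$$|R_n(T_\sigma A)-R_n(A)|\le Ca(K+a). \tag{4.17}$$

The Jacobian of $T_\sigma$ is $1+O(\varepsilon)$. Hence

$$\mu(T_\sigma A\triangle T_\sigma L)\le2K\varepsilon,\qquad\mu(T_\sigma A)=\mu(A)+3\delta_n+O(\varepsilon^2).$$

In particular, for $j=2,3$ the set $T_\sigma A$ is admissible in (4.1).

*The loss caused by the maps.* Put

$$s_{n,\sigma}=\sup_{A\in\mathcal S_n}\{w_n(T_\sigma A)-w_n(T_\sigma L)-R_n(A)\}.$$

Lemma 4.4 gives $\mathbb Es_{n,\sigma}=\mathbb Es_n+o(1)$. Apply Lemma 4.1(c) with $q=N$ to $s_n$ and to each $s_{n,\sigma}$. By Markov's inequality, each of these variables is within $C\sqrt{KN}$ of its mean, except with probability $4^{-N}$. So with probability at least $1-2^{1-N}$,

$$\min_\sigma s_{n,\sigma}\ge s_n-C\sqrt{KN}. \tag{4.18}$$

*The gain from choosing $\sigma$.* The Varshamov–Gilbert bound provides $2^{N/8}$ words $\sigma$ at mutual Hamming distance at least $N/8$. Keep those with the most frequent number of ones. At least $e^{cN}$ words remain. The difference of any two has at least $N/16$ entries of each sign, so

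$$\inf_{b\in\mathbb R}\int_S\Big|a\sum_m(\sigma_m-\sigma'_m)\phi_m-b\Big|\ge ca.$$

By (4.4), the differences of the corresponding variables $w_n(T_\sigma L)$ have variances at least $ca$. The variables themselves have variances at most $Ca$. By the Lindeberg theorem, they are asymptotically jointly normal along any subsequence on which their covariances converge. Sudakov's minoration and Gaussian concentration now show that

$$\max_\sigma w_n(T_\sigma L)\ge c\sqrt{aN} \tag{4.19}$$

with probability at least $1-C/N-o(1)$.

Combining (4.17)–(4.19), we find that with probability at least $1-C/N-o(1)$,

$$\max_\sigma\sup_{A\in\mathcal S_n}G_n(T_\sigma A)\ge s_n+(c\sqrt a-C\sqrt K)\sqrt N-Ca(K+a).$$

Take $a$ to be a large multiple of $K$. For all large $N$, the right side exceeds $s_n+1$. On $\Omega'_n$ this implies $G_n(L_{j,n})>s_n$, by optimality for $j=1$ and by (4.1) for $j=2,3$. Thus $L_{j,n}\notin\mathcal S_n$, which on $\Omega'_n$ means $V_n(L_{j,n})>K$. Letting $N\to\infty$ completes the proof. ∎

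### 4.8. Proof of Theorem 3.3

Both classes are invariant under the stretching $y\mapsto ty$, $t>0$, up to null sets. For a polygon this is clear. In the setting of BE, suppose that $B$ is the limit of $\tau_{n^{-1/3}}(A_n\triangle L)$. Then the sets $A_{\lceil n/t^3\rceil}$, magnified by $n^{1/3}$, converge to the stretch of $B$.

For $a>0$ put $m(a)=\mathbb E\sup_{\mathcal C}(\sqrt\lambda W-aD)$. This is finite by the dyadic argument in Lemma 4.7. In the setting of BE, that argument uses their assumptions (2.16) and (3.2). These state that $D(B)$ is at least a constant times the squared height $c(B)$ of $B$, and that $\mathbb E\sup_{c(B)\le r}W(B)^2=O(r)$.

Stretching by $t$ multiplies $D$ by $t^2$, and multiplies $W$ in law by $\sqrt t$. Taking $t=a^{-2/3}$ gives $m(a)=a^{-1/3}m(1)$. Also

$$m(a)\ge m(1)-(a-1)\,\mathbb E\,D(Z(\mathcal C)),$$

with equality at $a=1$. The case $a=1/2$ shows that the expectation is finite. Differentiating at $a=1$ gives the identity.

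For the strict inequality, it suffices by uniqueness of $Z(\mathcal B)$ to show that $\mathbb P(Z(\mathcal B)\notin\mathcal B^*)>0$. Put $G=\sqrt\lambda W-D$. Choose a bounded set $B_0\in\mathcal B\setminus\mathcal B^*$. There is a $\delta>0$ such that $M(B\triangle B_0)\ge\delta$ for all $B\in\mathcal B^*$.

Let $\Sigma_r$ be the part of the cylinder where $|y|\le r$. Since $m(1/2)<\infty$, the drift $D$ is almost surely bounded on $\{G\ge G(B_0)\}$. Hence we can fix $r$ so that $B_0\subset\Sigma_r$ and, with positive probability, every $B$ with $G(B)\ge G(B_0)$ satisfies $M(B\setminus\Sigma_r)<\delta/2$.

Add the drift $t(2\cdot1_{B_0}-1_{\Sigma_r})$ to the noise $\sqrt\lambda W$. Up to a constant, the criterion becomes

$$G(B)-tM\big((B\triangle B_0)\cap\Sigma_r\big).$$

Its maximizer $B$ satisfies

$$G(B)\ge G(B_0),\qquad M\big((B\triangle B_0)\cap\Sigma_r\big)\le\frac{\max G-G(B_0)}t.$$

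For large $t$, therefore, $M(B\triangle B_0)<\delta$ with positive probability, and then $B\notin\mathcal B^*$. By the Cameron–Martin theorem, the shifted and unshifted noises have equivalent laws. Hence $\mathbb P(Z(\mathcal B)\notin\mathcal B^*)>0$. ∎

## References

Berthet, P. and Einmahl, J. H. J. (2022). Cube root weak convergence of empirical estimators of a density level set. *Ann. Statist.* **50**, 1423–1446. arXiv:2006.02229.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33**, 514–560.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393–398.

Brunel, V.-E. (2018). Methods for estimation of convex sets. *Statist. Sci.* **33**, 615–632.

Dembin, B., Elboim, D., Hadas, D. and Peled, R. (2024). Minimal surfaces in random environment. arXiv:2401.06768.

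Dudley, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge University Press.

Einmahl, J. H. J. and Khmaladze, E. V. (2011). Central limit theorems for local empirical processes near boundaries of sets. *Bernoulli* **17**, 545–561.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81**, 79–109.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**. arXiv:1011.0028.

Hartigan, J. A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82**, 267–270.

Khmaladze, E. V. (2007). Differentiation of sets in measure. *J. Math. Anal. Appl.* **334**, 1055–1072.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Müller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86**, 738–746.

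Nolan, D. (1991). The excess-mass ellipsoid. *J. Multivariate Anal.* **39**, 348–371.

Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.* **51**, 152–161.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.* **23**, 855–881.

Polonik, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.* **69**, 1–24.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33**, 659–680.

Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* **25**, 948–969.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
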